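# On ratio polyhedra: a strongly polynomial $mn^{1+o(1)}$ algorithm for uncapacitated generalized flow maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a deterministic strongly polynomial algorithm for generalized flow maximization. On a network with $n$ nodes, $m\ge n$ uncapacitated arcs, positive rational gains, and rational supplies and demands, it finds exact primal and dual optimal solutions, when they exist, in $mn^{1+o(1)}$ operations. With arc capacities the bound is $m^{2+o(1)}$. This improves the bound of Olver and Végh by a factor of almost $m$, and matches Orlin's bound for networks without gains up to a factor $n^{o(1)}$. The dual feasible region is described by bounds on ratios of variables, and logarithms turn it into a dual network polyhedron. We show that, once the supplies are priced with a nearly optimal dual solution, the resulting ordinary flow problem reveals arcs that are tight in every optimal solution. As an application, we separate an arbitrary nonnegative point by a facet of the disjunctive tableau relaxation of a cardinality-constrained linear program, within the same bound on the associated bipartite graph.

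**Keywords** Generalized flows · Strongly polynomial algorithms · Transportation problem · Disjunctive cuts · Cardinality constraints

**Mathematics Subject Classification** 90C35 · 90C05 · 90C11 · 68Q25

## 1 Introduction

A *generalized flow* is a flow in a network whose arcs multiply the amount they carry by given factors, called *gains*. Gains model losses in transport, yields of production processes, and exchange rates. Let $G=(V,E)$ be a digraph with $n\ge2$ nodes and $m$ arcs, and let $r\in V$ be its root. Each arc $e$ has a rational gain $\gamma_e>0$. Each node $v$ has a rational supply $b_v$, which may be negative, and $b_r=0$. Write
$$\nabla f_v=\sum_{e\text{ entering }v}\gamma_ef_e-\sum_{e\text{ leaving }v}f_e .$$
The *generalized flow maximization problem* and its dual are
$$\max\{\nabla f_r \mid b_v+\nabla f_v\ge0\ \ \forall v\ne r,\ f\ge0\},\tag{P}$$
$$\min\{b^{\mathsf T}y\mid \gamma_ey_j\le y_i\ \ \forall e=(i,j)\in E,\ y\ge0,\ y_r=1\}.\tag{D}$$
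We call the feasible region of (D) a *ratio polyhedron*. When stating running times we assume that $m\ge n$; otherwise $m$ should be replaced with $m+n$.

Ratio polyhedra also arise in disjunctive programming. Kim, Tawarmalani and Richard [13] relax a simplex tableau of a cardinality-constrained linear program into a disjunctive set. They show that the nontrivial facets of its closed convex hull correspond to vertices of such a polyhedron. They also prove that taking logarithms gives a dual transportation polyhedron with the same face lattice, so that transportation problems generate facets. However, logarithms do not preserve linear objectives. Choosing the facet that a given point violates most is an instance of (D), and the transportation problem does not directly solve it.

The same contrast is familiar in network optimization, where the analogy between gains and logarithmic costs goes back to Truemper [19]. Orlin [16] solves the uncapacitated minimum-cost flow problem in $O(n\log n\,(m+n\log n))$ operations. For (P), Goldberg, Plotkin and Tardos [10] gave the first polynomial combinatorial algorithms, one of which calls a minimum-cost flow routine with logarithmic costs. The first strongly polynomial algorithm, due to Végh [20], takes $O(n^3m^2)$ operations. The best published strongly polynomial bound of which we are aware is that of Olver and Végh [15],
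$$O\big((m+n\log n)\,mn\log(n^2/m)\big).$$
It exceeds Orlin's bound by a factor of roughly $m$. Dadush et al. [3] prove strong polynomiality for the more general minimum-cost problem, with a larger polynomial. The interior point methods of [6,12] are faster, but they return approximate solutions, and their operation counts depend on the magnitude of the data.

In this paper, we close the gap up to a factor $n^{o(1)}$. We solve (P) and (D) exactly in $mn^{1+o(1)}$ operations. An operation is an addition, subtraction, multiplication, division or comparison of rational numbers. All numbers that occur have encoding length polynomial in that of the input.

We build on several earlier ideas. Fixing constraints from approximate solutions is due to Tardos [18], and contracting arcs with large flow is central to [15,16,20]. Fast weakly polynomial solvers are used inside exact algorithms in [4,5]. Our only fast subroutine is the almost-linear minimum-cost flow algorithm of Chen et al. [2], in the deterministic version of van den Brand et al. [1]. We call it only on integers with $O(\log^2n)$ bits.

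Section 2 outlines the argument and Sect. 3 collects basic facts. In Sect. 4, we show how an ordinary flow problem identifies tight arcs. Sections 5 and 6 construct the approximate dual solution that this step requires. In Sect. 7, we assemble the algorithm and apply it to disjunctive cuts. Section 8 concludes.

## 2 Overview of results

Our main result, Theorem 3, solves (P) and (D) with $O(n\log^5n)$ ordinary minimum-cost flow computations on short integers and $O(mn\log^7n)$ further operations. Corollary 1 treats capacities, and Corollary 2 treats the disjunctive set of [13].

The algorithm repeatedly contracts arcs that are tight in every optimal solution of (D). To find them, we take a feasible solution $y$ and solve an ordinary flow problem with supplies $b_vy_v$ and costs $-\log\gamma_e$. Theorem 1 shows that an arc is tight at every optimum if its flow exceeds the optimality gap of $y$. The vector $y$ need not be close to an optimal solution, and it need not satisfy any complementarity condition.

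The costs of this ordinary problem cannot be rounded, so we solve it with shortest path computations. Its supplies can be rounded. In Proposition 1, we choose the rounding unit so that a constant fraction of the surviving supplies lead to contractions. Each contraction then costs only $O(\log^2n)$ shortest path computations.

This step needs a solution $y$ whose gap is small relative to $\sum_v|b_v|y_v$. We must find one in a number of steps that does not depend on the gains. Proposition 2 optimizes approximately over a box by comparing the ratio polyhedron with a dual network polyhedron. The right box depends on the unknown magnitude of an optimal solution. Theorem 2 shows that a binary search over a short explicit list of magnitudes suffices, even when the true magnitude is far from every entry of the list.

## 3 Ratio polyhedra

Logarithms are in base two. We write $\wedge$ and $\vee$ for the componentwise minimum and maximum, and $[p,q]$ for the box $\{y\mid p\le y\le q\}$. Define
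$$K=\{y\in\mathbb R^V_+\mid \gamma_ey_j\le y_i\ \ \forall e=(i,j)\in E\},\qquad Y=\{y\in K\mid y_r=1\}.$$
An arc $e=(i,j)$ is *tight* for $y$ if $\gamma_ey_j=y_i$. We say that $y$ is *spanning* if its tight arcs, with directions ignored, connect all nodes. The gain of a path or cycle is the product of the gains of its arcs.

When (D) has a finite optimal value $\mathrm{opt}$, we set $\operatorname{gap}(y)=b^{\mathsf T}y-\mathrm{opt}$ for $y\in Y$. Expanding the definition of $\nabla f$ gives, for all $y$ and $f$,
$$b^{\mathsf T}y-y_r\nabla f_r=\sum_{v\ne r}y_v(b_v+\nabla f_v)+\sum_{e=(i,j)}f_e(y_i-\gamma_ey_j).\tag{1}$$
For an ordinary flow $x\in\mathbb R^E_+$, we let $\operatorname{div}x(v)$ be the outflow minus the inflow at $v$, with no gains applied. We say that $x$ *fits* $\pi\in K$ if every arc with $x_e>0$ is tight for $\pi$. When $\pi>0$, this is the usual optimality condition for the costs $-\log\gamma_e$.

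*Example 1* Consider the points $t\in\mathbb R^3_+$ that satisfy $2t_1-t_3\ge1$ or $t_2-2t_3\ge1$. By [13], the nontrivial facets of their closed convex hull have the form $y_1t_1+y_2t_2-y_3t_3\ge1$, where $y$ is a spanning point of
$$2y_0\le y_1,\qquad y_0\le y_2,\qquad 2y_3\le y_1,\qquad \tfrac12y_3\le y_2,\qquad y_0=1 .$$
There are two such points, $(y_1,y_2,y_3)=(2,1,1)$ and $(4,1,2)$. To separate $\bar t=(0.3,0.7,0.4)$, we solve (D) with $b=(0.3,0.7,-0.4)$. The two points have values $0.9$ and $1.1$, so only the first gives a violated facet. The transportation problem with supplies $b$ minimizes $\sum_vb_v\log y_v$ in its dual and selects the second. □

Until Sect. 7 we work under the following assumption, unless stated otherwise. It is removed in the Appendix.

**Assumption 1** The graph $G$ is strongly connected and has no loops or parallel arcs, and a point of $Y$ is known.

Under this assumption, $Y$ is a nonempty polytope of positive vectors. If $y\in K$ is positive, the relabeled gains $\gamma_ey_j/y_i$ are at most one. Dijkstra's algorithm, with products in place of sums, then finds highest-gain paths in $O(m+n\log n)$ operations [9]. We call this a *shortest path computation*. No logarithm of a gain is ever evaluated.

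**Lemma 1** *The cone $K$ is closed under $\wedge$ and $\vee$. The polytope $Y$ has a least element $\ell$ and a greatest element $u$, and $Y=K\cap[\ell,u]$. For every $w>0$, the set $K\cap[0,w]$ has a greatest element. Each of these elements is found by one shortest path computation.*

*Proof* Each inequality $\gamma_ey_j\le y_i$ is preserved by $\wedge$ and $\vee$. Let $g(i,j)$ be the highest gain of a path from $i$ to $j$, with $g(i,i)=1$. Every $y\in K$ satisfies $g(i,j)y_j\le y_i$. No cycle has gain above one, so the vectors with entries
$$\ell_i=g(i,r),\qquad u_j=1/g(r,j),\qquad \min_i\, w_i/g(i,j)$$
belong to $K$. They are therefore the required elements. The last is a shortest path problem with several sources. □

We use the following result as a black box.

**Fact** ([1, Theorem 1.1]) *On a graph with $m$ arcs, integer demands and capacities bounded by $U$ in absolute value, and integer costs bounded by $C$ in absolute value, a minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log U\log C$.*

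A *flow call* is a call to such a routine on at most $n+1$ nodes and $O(m)$ arcs. We also need dual solutions, which are recovered in a standard way.

**Lemma 2** *Add to $G$ a node $o$ with arcs to and from every node. Let $d\ge0$ and $g$ be integer vectors with entries bounded by $U$ in absolute value. An integer optimal solution of*
$$\min\{g^{\mathsf T}z\mid z_j-z_i\le d_e\text{ for every arc }e=(i,j),\ z_o=0\}$$
*can be found with two flow calls on integers of magnitude $O(nU)$ and $O(m)$ further operations.*

*Proof* First minimize $d^{\mathsf T}x$ subject to $x\ge0$ and $\operatorname{div}x(v)=g_v$ for $v\neq o$. Capacities $\|g\|_1$ do not change the optimal value. The uncapacitated residual graph of the optimal flow has no negative cycle, and its distances from $o$ form an optimal $z$ by complementary slackness.

To obtain these distances, send one unit from $o$ to every node in the residual graph at minimum cost. Capacities $n$ do not change the optimal value. Every arc with positive flow satisfies its distance inequality with equality, and these arcs reach all nodes from $o$. A graph search now gives the distances. □

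## 4 Transportation problems that reveal tight arcs

The next result transfers information from the logarithmic image of the ratio polyhedron to the linear problem (D). It does not require Assumption 1.

**Theorem 1** *Suppose that (D) has an optimal solution, and let $y\in Y$. Let $x$ be an ordinary flow that fits a positive vector $\pi\in K$. Every arc $e$ with*
$$x_e>\operatorname{gap}(y)+\sum_{v\ne r}|\operatorname{div}x(v)-b_vy_v|\tag{2}$$
*is tight for every optimal solution of (D).*

*Proof* Let $f^*$ and $y^*$ be any optimal solutions of (P) and (D). Define an ordinary flow by $x'_a=f^*_ay_i$ for each arc $a=(i,j)$. By complementary slackness, $x'$ fits $y^*$. For $v\ne r$,
$$b_vy_v-\operatorname{div}x'(v)=y_v(b_v+\nabla f^*_v)+\sum_{a=(i,v)}f^*_a(y_i-\gamma_ay_v).$$
All terms on the right are nonnegative. Summing over $v\neq r$ and using (1), we obtain
$$\sum_{v\ne r}|b_vy_v-\operatorname{div}x'(v)|\le\operatorname{gap}(y).\tag{3}$$

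Let $\rho_v=y^*_v/\pi_v$. On an arc $(i,j)$ that is tight for $\pi$, we have $\rho_i\ge\rho_j$, with equality exactly when the arc is also tight for $y^*$. On an arc that is tight for $y^*$, we have $\rho_i\le\rho_j$.

Suppose that $e=(i,j)$ has $x_e>0$ and is not tight for $y^*$. Then $e$ leaves the set $S=\{v\mid\rho_v\ge\rho_i\}$. No flow of $x$ enters $S$, and no flow of $x'$ leaves it. Hence
$$x_e\le\sum_{v\in S}\big(\operatorname{div}x(v)-\operatorname{div}x'(v)\big)\le\sum_{v\ne r}|\operatorname{div}x(v)-\operatorname{div}x'(v)|.$$
If $r\in S$, the second inequality follows by passing to the complement of $S$, since divergences sum to zero. By (3) and the triangle inequality, $e$ does not satisfy (2). □

*Example 1 (continued)* The point $y=(4,1,2)$ has gap $0.2$. Its priced supplies $b_vy_v$ are $(1.2,0.7,-0.8)$. They are met exactly by the flow $x_{13}=0.8$, $x_{10}=0.4$, $x_{20}=0.7$, which fits $(2,1,1)$. All three values exceed $0.2$, so Theorem 1 identifies the whole optimal tree. □

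We next compute such a flow at a cost that depends on the number of nonzero supplies. The method is the scaling algorithm of Edmonds and Karp [8], written multiplicatively.

**Lemma 3** *Let $d_v$, $v\ne r$, be integers with $|d_v|\le U$, of which $k\ge1$ are nonzero. With $k(\lfloor\log U\rfloor+1)$ shortest path computations, we can find a positive $\pi\in K$ and an integer flow $x$ that fits $\pi$ and satisfies $\operatorname{div}x(v)=d_v$ for $v\ne r$. Each $\pi_v$ is a product of fewer than $n$ gains and reciprocals of gains.*

*Proof* Start with $x=0$ and let $\pi$ be the known point of $Y$. Process the binary digits of the numbers $|d_v|$, beginning with the most significant. For each digit, first double $x$. Then, for each $v$ whose digit is one, send a unit from $v$ to $r$ if $d_v>0$, and from $r$ to $v$ if $d_v<0$.

A unit is sent as follows. The residual graph consists of all arcs of $G$ and the reverses of the arcs with positive flow, the latter with reciprocal gains. The vector $\pi$ satisfies the ratio constraints of all residual arcs, so a shortest path computation applies. For every node $j$, replace $\pi_j$ by the reciprocal of the highest residual gain from the sender to $j$. Then augment along a highest-gain path to the receiver.

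The augmentation is possible because $x$ is integral. The new $\pi$ satisfies all constraints of the residual graph and is tight on the path. Hence the new flow fits it. □

We measure the priced supplies by
$$N(y)=\sum_v|b_v|y_v,\qquad \mu(y)=\max_v|b_v|y_v .$$

**Proposition 1** *Suppose that $b\ne0$. Let $q=\lceil\log n\rceil$ and $\eta=1/(3n^{2q+1})$. Given $y\in Y$ with $\operatorname{gap}(y)\le3\eta N(y)$, we can find a nonempty arc set $A$ and a positive $\pi\in K$ such that every arc of $A$ is tight for $\pi$ and for every optimal solution of (D). If contracting $A$ removes $h$ nodes, the work consists of $O(h\log^2n)$ shortest path computations and $O(m\log^2n)$ further operations.*

*Proof* For $k=0,\dots,q$, let
$$V_k=\{v\mid |b_v|y_v\ge\mu(y)\,n^{-2k}\}.$$
The set $V_0$ is nonempty. There is an index $k<q$ with $|V_{k+1}|\le2|V_k|$, since otherwise $|V_q|>2^q\ge n$. Fix such an index and set $\Delta=\mu(y)\,n^{-2(k+1)}$. Then
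$$\operatorname{gap}(y)\le3\eta n\mu(y)=\mu(y)\,n^{-2q}\le\Delta .$$

Let $d_v$ be $b_vy_v/\Delta$ rounded toward zero. Since $|d_v|\le n^{2q}$, binary search finds it in $O(\log^2n)$ operations. It is nonzero only for $v\in V_{k+1}$. Lemma 3 gives $x$ and $\pi$ with $O(|V_k|\log^2n)$ shortest path computations.

Let $A=\{e\mid x_e>n\}$. For the flow $\Delta x$, the right-hand side of (2) is at most $\Delta+(n-1)\Delta=n\Delta$. Theorem 1 therefore applies to every arc of $A$.

If $v\in V_k$, then $|d_v|\ge n^2$. At most $n-1$ arcs enter $v$ and at most $n-1$ leave it, so $v$ is incident to an arc of $A$. Thus every node of $V_k$ lies in a component of $(V,A)$ with at least two nodes. It follows that $h\ge|V_k|/2$. □

## 5 Approximate optimization over a box

We now turn to the construction of $y$. On a box whose upper and lower bounds differ by a factor of at most two, the feasible directions contain a dual network polyhedron and are contained in four times that polyhedron. This yields a step in the spirit of affine scaling [7].

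**Lemma 4** *Let $0<p\le w\le2p$ with $w\in K$. Let $c\in\mathbb Q^V$ and $\xi\in(0,\frac12]$. We can find $y\in K\cap[p,w]$ with*
$$c^{\mathsf T}y\le\min\{c^{\mathsf T}y'\mid y'\in K\cap[p,w]\}+\xi\,|c|^{\mathsf T}w$$
*in $O(\log(1/\xi))$ steps. Each step uses two flow calls on integers with $O(\log(n/\xi))$ bits and $O(m\log(n/\xi))$ further operations.*

*Proof* We may assume that $|c|^{\mathsf T}w=1$. Let $y^\circ$ be a minimizer and let $y$ be the current point, initially $w$. For $e=(i,j)$, put $\sigma_e=1-\gamma_ey_j/y_i\in[0,1)$. The vector with entries $y_v(1+z_v)$ satisfies the constraint of $e$ exactly when
$$z_j-z_i\le\sigma_e(1+z_j).\tag{4}$$
Within the box we have $\frac12\le1+z_j\le2$. Define
$$Z=\Big\{z\ \Big|\ z_j-z_i\le\tfrac12\sigma_e\ \ \forall e=(i,j),\quad \tfrac{p_v}{y_v}-1\le z_v\le\tfrac{w_v}{y_v}-1\ \ \forall v\Big\}.$$
By (4), every $z\in Z$ gives a point of $K\cap[p,w]$. Conversely, if $z^\circ$ corresponds to $y^\circ$, then $z^\circ_j-z^\circ_i\le2\sigma_e$, so $z^\circ/4\in Z$. With $g_v=c_vy_v$, we conclude that
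$$\min_{z\in Z}g^{\mathsf T}z\le-\tfrac14\,c^{\mathsf T}(y-y^\circ).\tag{5}$$

We next round the data. Write the bounds on $z$ as difference constraints with an extra node $o$, where $z_o=0$. All right-hand sides then lie in $[0,1]$. Let $\tau$ be the largest power of two not exceeding $\xi/(24n)$. Round the right-hand sides down to multiples of $\tau$, and call the resulting polyhedron $\tilde Z\subseteq Z$.

Every $z\in Z$ is within $\ell_\infty$-distance $n\tau$ of $\tilde Z$. To see this, let $\operatorname{dist}$ denote distance with respect to the rounded right-hand sides, and set
$$z'_j=\min_i\,(z_i+\operatorname{dist}(i,j)).$$
The vector $z'$ satisfies all rounded difference constraints. A simple path has at most $n$ arcs, so $z_j-n\tau\le z'_j\le z_j$. Subtracting $z'_o$ from every coordinate gives the desired point.

Round $g$ to multiples of $\tau$ as well, and minimize the rounded objective over $\tilde Z$ by Lemma 2. Each rounding is a binary search with $O(\log(1/\tau))$ operations. We have $\|g\|_1\le1$, and $\|z\|_\infty\le1$ on $Z$. Rounding the constraints therefore costs at most $n\tau$ in the objective, and rounding $g$ costs at most $2n\tau$.

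Replace each $y_v$ by $y_v(1+z_v)$, where $z$ is the computed solution. The new point is exactly feasible. By (5), an error $\delta=c^{\mathsf T}(y-y^\circ)$ becomes at most $\frac34\delta+3n\tau$. The initial error is at most one. After $k$ steps it is at most $(3/4)^k+12n\tau$, which is at most $\xi$ for $k=O(\log(1/\xi))$. □

The lattice structure removes the restriction on the box. A similar exchange argument is used to analyze descent methods for convex tension problems; see [14].

**Proposition 2** *Let $0<\ell\le w$ with $w\in K$. Let $c\in\mathbb Q^V$, and let $\lambda\ge\log n$ be an integer. We can find $y\in K\cap[\ell,w]$ with*
$$c^{\mathsf T}y\le\min\{c^{\mathsf T}y'\mid y'\in K\cap[\ell,w]\}+2^{-\lambda}|c|^{\mathsf T}w$$
*using $O(\lambda^2)$ flow calls on integers with $O(\lambda)$ bits and $O(m\lambda^3)$ further operations.*

*Proof* Assume again that $|c|^{\mathsf T}w=1$. Set $T=\lambda+1$, $\xi=2^{-T}/(T+2)$, and $w^0=w$. For $t=0,\dots,T-1$, let $w^{t+1}$ be the output of Lemma 4 on the box
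$$B_t=[\ell\vee\tfrac12w^t,\ w^t].$$
Since $w^t\le w$, its error on this box is at most $\xi$. Let $y^t$ minimize $c^{\mathsf T}y$ over $K\cap[\ell,w^t]$, and let $\nu_t$ be the minimum.

The point $y^t\vee w^{t+1}$ lies in $K\cap B_t$, and the point $y^t\wedge w^{t+1}$ lies in $K\cap[\ell,w^{t+1}]$. Therefore
$$\nu_{t+1}\le c^{\mathsf T}(y^t\wedge w^{t+1})=\nu_t+c^{\mathsf T}w^{t+1}-c^{\mathsf T}(y^t\vee w^{t+1})\le\nu_t+\xi .$$
In particular, $\nu_t\le\nu_0+T\xi$.

The midpoint of $w^t$ and $y^t$ also lies in $K\cap B_t$. Hence
$$c^{\mathsf T}w^{t+1}-\nu_0\le\tfrac12\,(c^{\mathsf T}w^t-\nu_0)+(\tfrac T2+1)\,\xi .$$
Since $c^{\mathsf T}w^0-\nu_0\le1$, we obtain $c^{\mathsf T}w^T-\nu_0\le2^{-T}+(T+2)\xi=2^{-\lambda}$. Return $w^T$. □

## 6 Locating the scale of the problem

Applying Proposition 2 with $w=u$ gives an error proportional to $N(u)$. This can exceed the value of $N$ at an optimal solution by an arbitrarily large factor. We therefore cap the priced supplies and search for a suitable cap.

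Suppose that $b\ne0$, and fix $\eta\in(0,\frac12]$. Set
$$\lambda=\lceil\log(8n/\eta)\rceil,\qquad \kappa=2^{-\lambda}\le\frac{\eta}{8n},\qquad c=b-\eta|b| .$$
Thus $c^{\mathsf T}y=b^{\mathsf T}y-\eta N(y)$. The perturbation favors solutions with large priced supplies.

For $M\ge\mu(\ell)$, define $Y_M=\{y\in Y\mid\mu(y)\le M\}$. Let $u^M$ be the greatest element of $K$ below the vector with entries $\min\{u_v,M/|b_v|\}$, where $M/0=\infty$. By Lemma 1, $Y_M=K\cap[\ell,u^M]$. Moreover, $|c|^{\mathsf T}u^M\le2nM$.

To *probe* $M$, we compute $u^M$ and apply Proposition 2. This gives $y^M\in Y_M$ such that
$$b^{\mathsf T}y^M-\eta N(y^M)\le b^{\mathsf T}y-\eta N(y)+\tfrac14\eta M\qquad\forall y\in Y_M.\tag{6}$$
We call $M$ *active* if $N(y^M)\ge M/4$, and *inactive* otherwise.

**Lemma 5**

1. *If $M$ is inactive, then (D) has an optimal solution $y^*$ with $N(y^*)<M/2$.*
2. *If $M$ is active and $Y_M$ contains a point with gap at most $\eta M/4$, then $\operatorname{gap}(y^M)\le3\eta N(y^M)$.*

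*Proof* For Part 1, let $y^*$ minimize $b^{\mathsf T}y$ over $Y_M$. Since $b^{\mathsf T}y^*\le b^{\mathsf T}y^M$, inequality (6) gives
$$N(y^*)\le N(y^M)+M/4<M/2 .$$
None of the constraints $|b_v|y_v\le M$ is then binding at $y^*$. By convexity, $y^*$ is optimal over all of $Y$.

For Part 2, substitute the given point into (6). This yields $\operatorname{gap}(y^M)\le\eta N(y^M)+\eta M/2$. The claim follows from $M\le4N(y^M)$. □

**Theorem 2** *Under Assumption 1 and with $b\neq0$, we can find $y\in Y$ with $\operatorname{gap}(y)\le3\eta N(y)$ using $O(\lambda^2\log(n\lambda))$ flow calls on integers with $O(\lambda)$ bits and $O(m\lambda^3\log(n\lambda))$ further operations.*

*Proof* Call $\mu(\ell)$ and the numbers $|b_v|u_v$, $v\in V$, *breakpoints*. Form the sorted list
$$\mathcal M=\{2^k\beta\mid\beta\text{ a breakpoint},\ k=0,\dots,\lambda\}\cap[\mu(\ell),\mu(u)].$$
It has $O(n\lambda)$ entries. Its first entry $\mu(\ell)$ is active, because $N(y)\ge\mu(\ell)$ throughout $Y$. If its last entry $M=\mu(u)$ is active, then $Y_M=Y$, and Part 2 of Lemma 5 allows us to return $y^M$.

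Otherwise, perform binary search while maintaining an active lower entry and an inactive upper entry. This requires no monotonicity. After $O(\log(n\lambda))$ probes, we have consecutive entries $M<M'$ with $M$ active and $M'$ inactive. We return $y^M$. By Part 2 of Lemma 5, it suffices to show that $Y_M$ contains a point with gap at most $\eta M/4$.

Part 1 of Lemma 5 gives an optimal $y^*$ with $N(y^*)<M'/2$. If $M'\le2M$, then $y^*\in Y_M$ and we are done.

Suppose that $M'>2M$. We show that $\ell$ is the required point. No breakpoint lies in $(M,M')$, since the two entries are consecutive. No breakpoint lies in $(\kappa M,M]$ either, since doubling it at most $\lambda$ times would give an entry in $(M,2M]$. Every breakpoint is therefore at most $\kappa M$ or at least $M'$. As $\mu(\ell)\le M$, we have $\mu(\ell)\le\kappa M$, and so
$$b^{\mathsf T}\ell\le n\kappa M.\tag{7}$$

Now consider $y'=u\wedge2y^*$, which belongs to $Y$. If $|b_v|u_v\ge M'$, then $y'_v=2y^*_v$, because $2|b_v|y^*_v<M'$. For every other node, we have $0\le2y^*_v-y'_v\le u_v$ and $|b_v|u_v\le\kappa M$. Thus
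$$\mathrm{opt}\le b^{\mathsf T}y'\le2\,\mathrm{opt}+n\kappa M,$$
which gives $\mathrm{opt}\ge-n\kappa M$. Together with (7), this yields $\operatorname{gap}(\ell)\le2n\kappa M\le\eta M/4$. □

## 7 A fast strongly polynomial algorithm

We first describe the contraction. Let $A$ and $\pi$ be given by Proposition 1. Choose a representative in each component of $(V,A)$, taking $r$ for the component that contains it. Let $\bar v$ be the representative of $v$, and set $a_v=\pi_v/\pi_{\bar v}$. A vector $y$ is tight on all of $A$ exactly when
$$y_v=a_vy_{\bar v}\qquad\forall v\in V.\tag{8}$$

Substitute (8) into (D). An arc $e=(i,j)$ becomes an arc $(\bar i,\bar j)$ of gain $\gamma_ea_j/a_i$. A representative receives the sum of $a_vb_v$ over its component. The term at the root is a constant and is dropped. Loops are redundant because $\pi$ satisfies their constraints. Among parallel arcs, we keep one of highest gain.

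The new graph is strongly connected, and the restriction of $\pi/\pi_r$ to the representatives is feasible. Thus Assumption 1 continues to hold. The new instance is (D) restricted to a face that contains all optimal solutions. Its optimal solutions therefore lift through (8) to optimal solutions of the old instance.

---

**Algorithm 1** Exact solution of (P) and (D) under Assumption 1

1. **while** $b\ne0$ **do**
   - Choose $\eta$ as in Proposition 1 for the current number of nodes.
   - Find $y\in Y$ with $\operatorname{gap}(y)\le3\eta N(y)$ by Theorem 2.
   - Find $A$ and $\pi$ by Proposition 1, and contract $A$.
2. Take the least element $\ell$ of the final instance, and lift it through (8) to a vector $y^*$ of the initial instance.
3. In the initial instance, find an ordinary flow $x$ that fits $y^*$ and satisfies $\operatorname{div}x(v)=b_vy^*_v$ for $v\ne r$.
4. Return $y^*$ and the flow $f^*_e=x_e/y^*_i$, $e=(i,j)\in E$.

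---

**Proposition 3** *Under Assumption 1, Algorithm 1 returns optimal solutions of (P) and (D), and $y^*$ is spanning. It uses $O(n\log^5n)$ flow calls on integers with $O(\log^2n)$ bits and $O(mn\log^7n)$ further operations. All numbers have encoding length polynomial in that of the input.*

*Proof* Each iteration removes a node, and $b=0$ when only the root remains. Hence there are fewer than $n$ iterations. When $b=0$, every feasible point is optimal, so $y^*$ is optimal. In the final instance, every node has a path to the root that is tight for $\ell$. Together with the contracted arcs, these paths show that $y^*$ is spanning.

Since $y^*>0$, complementary slackness shows that an optimal solution of (P) uses only tight arcs and satisfies all node constraints with equality. Multiplying its value on each arc $(i,j)$ by $y^*_i$ gives a flow as required in Step 3. One maximum flow computation therefore finds such a flow, in $O(mn\log n)$ operations [17]. Identity (1) shows that the returned $f^*$ is optimal.

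In each iteration, $\lambda=O(\log^2n)$. Theorem 2 then uses $O(\log^5n)$ flow calls and $O(m\log^7n)$ further operations. The numbers $h$ in Proposition 1 sum to less than $n$. That proposition thus contributes $O(n\log^2n)$ shortest path computations over the whole run. The stated counts follow.

It remains to bound the encoding lengths. Each current node represents a set of initial nodes connected by contracted arcs. Within this set, the ratio of two coordinates is a product of fewer than $n$ initial gains and reciprocals of gains. Each current gain is therefore a product of at most $2n$ such factors. Each current supply is a sum of at most $n$ initial supplies multiplied by such products. The current instance thus has polynomial encoding length, with a bound that does not depend on the iteration.

Within an iteration, the vectors $\ell$, $u$ and $u^M$ and the list $\mathcal M$ have polynomial length by their explicit formulas. A probe multiplies each coordinate of $u^M$ by $O(\lambda^2)$ dyadic numbers with $O(\lambda)$ bits. Its output is discarded at the end of the iteration. The only point carried into the next iteration is $\pi$, whose length is bounded by Lemma 3. Finally, the maximum flow computation only adds, subtracts and compares bounded combinations of the numbers $b_vy^*_v$. □

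We now state the result for arbitrary networks. The reduction to Assumption 1 is given in the Appendix.

**Theorem 3** *There is a deterministic strongly polynomial algorithm that, for any instance of (P) with rational data and positive gains, returns one of the following:*

1. *optimal solutions of (P) and (D);*
2. *a vector $y\in K$ with $y_r=0$ and $b^{\mathsf T}y<0$, which shows that (P) is infeasible;*
3. *a cycle of gain greater than one from which $r$ is reachable, which shows that (D) is infeasible.*

*It uses $O(n\log^5n)$ flow calls on integers with $O(\log^2n)$ bits and $O(mn\log^7n)$ further operations. With the routine of [1], the total is $mn^{1+o(1)}$ operations.*

*Remark 1* The flow routine is the only source of the factor $n^{o(1)}$ beyond powers of $\log n$. A nearly linear routine, such as the one announced in [21], would give $mn\log^{O(1)}n$ operations. The classical cost-scaling routine of [11] gives $mn^2\log^{O(1)}n$, which already improves on [15] for dense networks.

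**Corollary 1** *If arcs also have nonnegative rational capacities, then an optimal flow, when one exists, can be found in strongly polynomial time with $m^{2+o(1)}$ operations.*

*Proof* We use the standard transformation. Replace an arc $e=(i,j)$ of capacity $U_e$ with a new node $v_e$ of supply $-U_e$, an arc $(i,v_e)$ of gain $1$, and an arc $(j,v_e)$ of gain $1/\gamma_e$. Add $\gamma_eU_e$ to $b_j$, or to the objective if $j=r$.

A flow $f_e\in[0,U_e]$ corresponds to the values $f_e$ and $\gamma_e(U_e-f_e)$ on the new arcs. Conversely, feasible values $f_1,f_2$ on the new arcs satisfy $f_1+f_2/\gamma_e\ge U_e$. Setting $f_e=\min\{f_1,U_e\}$ then decreases the balance of neither $i$ nor $j$. The new instance has $O(m)$ nodes and arcs. □

We finally return to cardinality-constrained linear programs. The tableau relaxation of [13] is
$$Q=\bigcup_{l\in\mathcal L}\Big\{t\in\mathbb R^{\mathcal N}_+\ \Big|\ \sum_{i\in\mathcal N}F_{li}t_i\ge1\Big\}.$$
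Put $F_{l0}=-1$. Let $I_+$ contain the indices whose column has a positive entry. Let $I_-$ contain those, including $0$, whose column is entirely negative. As shown in [13], we may assume that every disjunct is nonempty and that $I_+\cup I_-=\mathcal N\cup\{0\}$. For $(i,j)\in I_+\times I_-$, define
$$w_{ij}=\min\{-F_{lj}/F_{li}\mid F_{li}>0\}.$$

Consider the network with root $0$, arc set $I_+\times I_-$, and gains $1/w_{ij}$. By [13, Propositions 3, 6, 8 and 14], $\operatorname{cl\,conv}(Q)$ is described by $t\ge0$ and the facet-defining inequalities
$$\sum_{i\in I_+}y_it_i-\sum_{j\in I_-\setminus\{0\}}y_jt_j\ge1,\tag{9}$$
one for each spanning point $y\in Y$.

**Corollary 2** *Let $n=|I_+|+|I_-|$. Given the ratios $w_{ij}$ and a rational point $\bar t\ge0$, we can decide whether $\bar t\in\operatorname{cl\,conv}(Q)$, and otherwise find a violated facet-defining inequality, in $|I_+||I_-|\,n^{1+o(1)}$ operations. If the left-hand side of (9) at $\bar t$ is bounded below over $Y$, the inequality found is most violated among all facets (9).*

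*Proof* Set $b_i=\bar t_i$ on $I_+$ and $b_j=-\bar t_j$ on $I_-\setminus\{0\}$, and apply Theorem 3. The network is acyclic, so we obtain either an optimal $y$ or a ray $y$ of negative cost.

In the first case, $\mathrm{opt}\ge0$, because all coordinates other than $y_0$ can be scaled up together. Put $\zeta=\mathrm{opt}$ in that case and $\zeta=0$ in the second. In both cases, the homogeneous function $\phi(y)=b^{\mathsf T}y-\zeta y_0$ is nonpositive at $y$. Some coordinate of $y$ in $I_-$ is positive, and hence all coordinates in $I_+$ are positive.

We make $y$ spanning by moves like those in [13, Proposition 16]. Raise each coordinate in $I_-$ until it has a tight arc. Then lower each coordinate in $I_+$ until it has a tight arc. Neither step increases $\phi$. Every component of the tight graph now meets both $I_+$ and $I_-$.

If there are several components, scale one of them in a direction that does not increase $\phi$. The graph is complete bipartite, so an arc to another component becomes tight in either direction. After fewer than $n$ such moves, each taking $O(|I_+||I_-|)$ operations, the vector is spanning.

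Dividing by $y_0$ gives a facet (9) whose left-hand side at $\bar t$ is at most $\zeta$. In the second case it is violated. In the first case it attains the minimum over all facets (9), so $\bar t\in\operatorname{cl\,conv}(Q)$ exactly when $\zeta\ge1$. □

## 8 Conclusion

The logarithmic correspondence between ratio polyhedra and dual transportation polyhedra does not preserve optimal solutions. We have shown that, after the supplies are priced, it still identifies tight arcs up to an error measured by the optimality gap. This leads to a strongly polynomial algorithm for generalized flow maximization that is within a factor $n^{o(1)}$ of Orlin's bound for ordinary flows. It also gives exact facet separation for the tableau relaxation of [13].

The bound is theoretical, since it relies on almost-linear minimum-cost flow. We do not know whether $mn\log^{O(1)}n$ operations can be reached with shortest path computations alone. Our argument also uses the homogeneity of the ratio constraints, so it does not cover minimum-cost generalized flow.

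## A Appendix: Proof of Theorem 3

*Proof* Keep only an arc of highest gain among parallel arcs, so that $m\le n^2$. Apply the Bellman–Ford algorithm, multiplicatively, to each strongly connected component. In $O(mn)$ operations, this finds a cycle of gain greater than one in every component that has one. Let $W$ be the set of nodes reachable from these cycles. Every $y\in K$ vanishes on $W$. If $r\in W$, we return Outcome 3.

Otherwise, all demands in $W$ can be met inside $W$. Choose a base node on each cycle and a forest of paths from the base nodes that reaches all of $W$. Compute the required amounts from the leaves backward, and generate them at the base nodes by circulating flow around the cycles. No arc leaves $W$. We may therefore delete $W$, and later extend solutions by this flow and by $y=0$ on $W$. The remaining loops have gain at most one and can also be deleted.

No remaining cycle has gain above one. Set
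$$\Gamma=\prod_e\max\{\gamma_e,1/\gamma_e\},\qquad \theta=\frac1{2\Gamma^3}.$$
For every $v\ne r$, add *artificial* arcs $(r,v)$ and $(v,r)$ of gain $\theta$, unless an arc with the same ends is present. A simple cycle through an artificial arc has gain at most $\theta\Gamma<1$. The new graph is strongly connected, and the Bellman–Ford algorithm finds the feasible point $\ell$. Assumption 1 now holds. Run Algorithm 1 to obtain $y^*$, $x$ and $f^*$.

Since $y^*$ is spanning, each node is joined to $r$ by a simple undirected path of tight arcs. Such a path contains at most one artificial arc. Each $y^*_v$ therefore lies in one of the intervals
$$\theta\,[\Gamma^{-1},\Gamma],\qquad[\Gamma^{-1},\Gamma],\qquad\theta^{-1}[\Gamma^{-1},\Gamma].$$
Call the corresponding nodes *low*, *middle* and *high*. The root is a middle node.

Values in different classes differ by a factor of at least $2\Gamma$. Hence no original arc goes from a lower class to a higher one, and tight original arcs stay within a class. Tight artificial arcs go from $r$ to a high node or from a low node to $r$.

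Summing $\operatorname{div}x$ over the high nodes shows that $-\sum_{v\text{ high}}b_vy^*_v$ is the total value of $x$ on artificial arcs leaving $r$. Suppose that this total is positive. Keep $y^*$ on the high nodes and set it to zero elsewhere. No original arc enters the set of high nodes, so the resulting vector belongs to the original cone. It has negative cost and vanishes at $r$. By (1), problem (P) is infeasible, and we return Outcome 2.

Suppose instead that the total is zero. The restriction of $f^*$ to the original arcs is then feasible, and only low nodes can have slack in their constraints. Set $y^*$ to zero on the low nodes. No original arc leaves the set of low nodes, so the resulting vector is feasible for (D). The two solutions satisfy complementary slackness, and we return Outcome 1.

These steps take $O(mn)$ operations on numbers of polynomial length. Proposition 3 gives the stated counts. Each flow call takes $m^{1+o(1)}\log^{O(1)}n=mn^{o(1)}$ operations, so the total is $mn^{1+o(1)}$. □

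## References

1. van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A.: A deterministic almost-linear time algorithm for minimum-cost flow. In: FOCS (2023). arXiv:2309.16629
2. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: FOCS (2022)
3. Dadush, D., Koh, Z.K., Natura, B., Olver, N., Végh, L.A.: A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In: STOC (2024). See also arXiv:2610.26073
4. Dadush, D., Natura, B., Végh, L.A.: Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. In: FOCS (2020)
5. Dadush, D., Orlin, J.B., Sidford, A., Végh, L.A.: From incremental transitive cover to strongly polynomial maximum flow. arXiv:2510.20368 (2025)
6. Daitch, S.I., Spielman, D.A.: Faster approximate lossy generalized flow via interior point algorithms. In: STOC (2008)
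7. Dikin, I.I.: Iterative solution of problems of linear and quadratic programming. Sov. Math. Dokl. **8**, 674–675 (1967)
8. Edmonds, J., Karp, R.M.: Theoretical improvements in algorithmic efficiency for network flow problems. J. ACM **19**(2), 248–264 (1972)
9. Fredman, M.L., Tarjan, R.E.: Fibonacci heaps and their uses in improved network optimization algorithms. J. ACM **34**(3), 596–615 (1987)
10. Goldberg, A.V., Plotkin, S.A., Tardos, É.: Combinatorial algorithms for the generalized circulation problem. Math. Oper. Res. **16**(2), 351–381 (1991)
11. Goldberg, A.V., Tarjan, R.E.: Finding minimum-cost circulations by successive approximation. Math. Oper. Res. **15**(3), 430–466 (1990)
12. Jiang, S., Kapralov, M., Li, L., Sidford, A.: Generalized flow in nearly-linear time on moderately dense graphs. arXiv:2510.17740 (2025)
13. Kim, J., Tawarmalani, M., Richard, J.-P.P.: On cutting planes for cardinality-constrained linear programs. Math. Program. **178**, 417–448 (2019)
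14. Kolmogorov, V., Shioura, A.: New algorithms for convex cost tension problem with application to computer vision. Discrete Optim. **6**(4), 378–393 (2009)
15. Olver, N., Végh, L.A.: A simpler and faster strongly polynomial algorithm for generalized flow maximization. J. ACM **67**(2) (2020). arXiv:1611.01778
16. Orlin, J.B.: A faster strongly polynomial minimum cost flow algorithm. Oper. Res. **41**(2), 338–350 (1993)
17. Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. J. Comput. Syst. Sci. **26**(3), 362–391 (1983)
18. Tardos, É.: A strongly polynomial minimum cost circulation algorithm. Combinatorica **5**(3), 247–255 (1985)
19. Truemper, K.: On max flows with gains and pure min-cost flows. SIAM J. Appl. Math. **32**(2), 450–456 (1977)
20. Végh, L.A.: A strongly polynomial algorithm for generalized flow maximization. Math. Oper. Res. **42**(1), 179–211 (2017)
21. Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496 (2026)
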